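# Learning after pruning: the remaining capacity of a sparse perceptron with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks are often pruned before they have finished learning. We consider a perceptron with Gaussian inputs and zero threshold that keeps $k=pN$ of its $N$ connections after seeing $n$ random associations. It must then store new associations, together with the old ones, on the same connections. In the large $N$ limit at fixed $p$ and $n/k$, we prove a formula for the remaining capacity that holds for all choices of connections at once, and hence for every pruning rule. With unconstrained weights, cutting the connections with the weakest Hebbian sums leaves a capacity of $2k\max(1-x,0)$, where $x$ is an explicitly rescaled early load, and no rule leaves more than $2k/(1+x)$. As $p\to0$ at fixed $x$, a two-round pruning rule attains this bound. In the same limit we determine the optimum under sign and gap constraints. It has a plateau: of order $k\ln(1/p)/\ln\ln(1/p)$ early associations can be stored with no loss of remaining capacity to leading order.

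## INTRODUCTION

The cerebral cortex eliminates many of its synapses during development and continues to learn for decades [1]. Artificial networks are likewise pruned on one set of examples and later trained on another. Connections that suit the examples already seen may leave little freedom for those still to come. It is therefore useful to know how much a pruned system can still learn.

For a single perceptron, two extreme cases have been studied. If $k$ connections are chosen before any example is seen, they store about $2k$ random associations [2,3]. This is the quenched $\ell_0$ constraint. If they are chosen with all examples in view, which is the annealed $\ell_0$ constraint, replica calculations give a much larger capacity [4,5]. Baig and Stepanyants [6] compared both with several brain-inspired constraints. They found that a *gap* constraint, which forbids weak connections, nearly matches the annealed result. In related work, Kuhlmann et al. [7] analyzed the selection of connections by Hebb's rule, and Kumar et al. [8] showed that information about the data held in a pruning mask acts as additional parameters.

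Here we ask what happens between the quenched and annealed cases, when connections are chosen from early examples and must also serve later ones. To our knowledge, this capacity has not been determined before. The difficulty is that the retained inputs are no longer independent of the early examples, and the best choice among exponentially many wirings is highly atypical.

We resolve this with a formula that is valid for all wirings simultaneously. We then use it to bound the tradeoff between early and late learning at every sparsity, and to determine that tradeoff in the limit of high sparsity. All proofs are in the Appendix, and none uses the replica method.

## Associative learning before and after pruning

A perceptron with $N$ inputs receives $n$ early associations $X^\mu\to y^\mu$. The inputs are independent standard Gaussian vectors, and the outputs are independent random signs. Let $X$ be the $n\times N$ matrix with rows $y^\mu X^\mu$. We take $N\to\infty$ with $k/N\to p\in(0,1]$ and $n/k\to\gamma>0$.

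A *wiring* $\omega$ is a set of $k$ inputs with a sign attached to each. It may depend on $X$ in any way. Let $A=A_\omega$ be the $n\times k$ matrix of the retained columns of $X$, multiplied by their signs. After pruning, the wiring is fixed and the weights $J$ vary in a cone $K$:

$$
\textit{free case: } K=\mathbb R^k,\qquad \textit{gap case: } K=\{J:\ J_j\ge\rho\bar J\ \text{ for all } j\},\quad 0\le\rho<1. \tag{1}
$$

A bar denotes the average over coordinates. In the gap case, every retained connection keeps its sign and has at least $\rho$ times the mean retained weight. In the notation of [6], $\rho=p\Delta/w$. The value $\rho=0$ gives the *sign* constraint alone.

The weights that store the early associations form the cone

$$
C_\omega=\{J\in K:\ AJ\ge0\}. \tag{2}
$$

Next, $m$ late associations are drawn independently. On the retained inputs they form a new $m\times k$ standard Gaussian matrix $B$. Learning succeeds if some nonzero $J\in C_\omega$ satisfies $BJ\ge0$. Thus, all retained weights may be relearned, but nothing may be forgotten.

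The *remaining capacity* $M(\omega)$ is the largest $m$ for which success has probability at least $1/2$ given $X$, or zero if there is no such $m$. We write $M^*=\max_\omega M(\omega)$. For a quenched wiring with free weights, Cover's result gives $M\approx(2k-n)_+$, so each early association displaces one late association. Here and below, $y_\pm=\max(\pm y,0)$.

## The remaining capacity of every wiring is set by a single weight vector

Let $Z$ be a standard normal variable with distribution function $\Phi$, and let $\psi(s)=\mathbb E(s+Z)_+$. For $t\ge0$ and $b\in[0,\infty]^k$, define

$$
\begin{aligned}
V(t)&=\min\big\{\mathbb E(u-Z)^2:\ \mathbb Eu=0,\ u\ge-t\big\},\\
\chi(b)&=\max\Big\{\tfrac1k\sum_j\mathbb E[u_jZ]:\ \mathbb Eu_j=0,\ u_j\ge-b_j,\ \tfrac1k\sum_j\mathbb Eu_j^2\le1\Big\},
\end{aligned} \tag{3}
$$

where $u$ and $u_j$ are functions of $Z$. A scalar argument of $\chi$ stands for a constant vector. Both functions have parametric forms. With $\sigma_s^2=\operatorname{Var}(s+Z)_+$,

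$$
V(\psi(s))=\sigma_{-s}^2,\qquad \chi\big(\psi(s)/\sigma_s\big)=\Phi(s)/\sigma_s. \tag{4}
$$

For $J\in C_\omega$, let $t=AJ$ be its margins on the early associations. Let $b_j=\sqrt k\,(J_j-\rho\bar J)$ be its scaled distances from the edge of the gap. In the free case, set $b_j=\infty$, so that $\chi(b)=1$. Define

$$
Q(J)=\frac{\chi(b)^2-\frac1k\sum_{\mu=1}^nV(t_\mu)}{1+\|J\|^2}. \tag{5}
$$

**Theorem 1.** *Fix $p$, $\gamma$, and one of the cases in Eq. (1). As $N\to\infty$,*

$$
\max_\omega\Big|\frac{M(\omega)}{2k}-\sup_{J\in C_\omega}Q(J)_+\Big|\to0\quad\text{in probability.} \tag{6}
$$

*The maximum may also be taken over all $2^n$ assignments of the early outputs.*

The vector $J$ represents the part of the weights committed to the early associations, measured relative to the part that stays plastic. The denominator of Eq. (5) is the cost of this commitment. In the numerator, an association held at zero margin uses up one connection, since $V(0)=1$, while one held at a large margin uses up almost none. The last sentence of the theorem allows the early outputs to come from any teacher.

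## The tradeoff between early and late learning

Let $\Lambda=\mathbb E[Z^2\mid |Z|>z_p]$, where $\Pr(|Z|>z_p)=p$. This is the ratio of the annealed replica capacity of [4,6] to the quenched capacity. Define

$$
c(p)=2\min_{t\ge0}\Big[V(t)+\frac{t^2}{\Lambda}\Big],\qquad x=\frac{c(p)\,\gamma}{2}. \tag{7}
$$

Equivalently, $c(p)=2\Phi(-s)$, where $\psi(s)=\Lambda\psi(-s)$. This gives $c(1)=1$, $c(0.5)\approx0.81$, and $c(0.1)\approx0.56$. With $L=\ln(1/p)$, we have $c(p)\sim2\ln L/L$ as $p\to0$.

*Hebbian pruning* keeps the $k$ inputs with the largest values of $|\sum_\mu y^\mu X_j^\mu|$.

**Theorem 2.** *In the free case, for fixed $p$ and $\gamma$, the following hold in probability as $N\to\infty$:*

$$
\frac{M(\omega_{\rm Hebb})}{2k}\to(1-x)_+,\qquad \frac{M^*}{2k}\le\frac1{1+x}+o(1). \tag{8}
$$

After Hebbian pruning, each early association displaces only $c(p)$ late ones. The two expressions in Eq. (8) agree to first order in $x$, so no rule has a lower initial rate. The storage problem studied in [7] corresponds to the end point $x=1$.

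For example, take $p=0.1$ and $n=2k$. A quenched wiring has no capacity left. Hebbian pruning leaves about $0.88k$, and no rule leaves more than about $1.28k$.

At high sparsity the optimum can be found for every $x$. Let

$$
\Psi(x)=\frac1{1+x}\quad\text{(free case)},\qquad
\Psi(x)=\max_{r\ge\sqrt x}\frac{\chi\big((1-\rho)r\big)^2}{1+r^2}\quad\text{(gap case)}. \tag{9}
$$

**Theorem 3.** *Fix $x>0$, $\varepsilon>0$, and one of the cases in Eq. (1). For all sufficiently small $p$, with $\gamma=2x/c(p)$,*

$$
\Pr\Big(\Big|\frac{M^*}{2k}-\Psi(x)\Big|\le\varepsilon\Big)\to1\quad\text{as }N\to\infty. \tag{10}
$$

*A pruning rule using $O(nN)$ arithmetic operations achieves $M/2k\ge\Psi(x)-\varepsilon$ with probability tending to one, even if the signs of the inputs are prescribed.*

The rule selects most connections by their Hebbian sums. In a second round, it adds a small set of connections that cancel the variation of the margins across early associations. It also keeps a small unselected reserve. The improvement is substantial. With free weights at $x=1$, Hebbian pruning leaves nothing, whereas the two-round rule leaves half of the original capacity as $p\to0$.

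## Sign and gap constraints produce a plateau

**Corollary.** *In the gap case, let $s$ solve $\psi(s)=(1-\rho)^2\psi(-s)$, and put*

$$
x_c=\frac{\psi(s)\psi(-s)}{\Phi(s)-\psi(s)\psi(-s)}. \tag{11}
$$

*For $x\le x_c$, we have $\Psi(x)=\Phi(s)$, which is also the limit of $M/2k$ when there are no early associations. For $x>x_c$, $\Psi$ is strictly decreasing, and $(1+x)\Psi(x)\to1$ as $x\to\infty$.*

For the sign constraint, $x_c=1/(\pi-1)$. In the sparse limit, a sign-constrained perceptron can therefore store

$$
n_c\sim\frac{k}{\pi-1}\,\frac{\ln(1/p)}{\ln\ln(1/p)} \tag{12}
$$

early associations and keep its full capacity, $(1-o(1))k$, for late ones. For $\rho=0.3$, the plateau has height $M^*\approx0.78k$ and ends at $x_c\approx0.64$.

The plateau arises because these constraints force all admissible weight vectors to share a common component. Pruning can make this component store the early associations. Late learning suffers only when a larger common component is needed than the constraints already impose.

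## DISCUSSION

The annealed capacity overstates how much a sparse neuron can store if it must keep learning. The replica estimate is $2\Lambda\sim4L$ associations per connection. By Theorem 2, at any fixed fraction of that load, the remaining capacity per connection vanishes as $p\to0$. By Theorem 3, it stays positive at loads of order $L/\ln L$ per connection. Sign and gap constraints cost an untrained perceptron at least half of its capacity, but in the sparse limit their relative cost disappears as $x$ grows.

The proof of Theorem 1 separates a solution into its mean and a fluctuation spread over many directions. This idea, and the uniform concentration it provides, come from the generalized TAP theory of Subag [9] and Chen, Panchenko, and Subag [10]. Huang, Sellke, and Sun [11] applied it to Lipschitz algorithms for perceptrons, and their budget inequality resembles the numerator of Eq. (5). Gordon's inequality [12] was applied to perceptron capacity by Stojnic [13]. Correcting margins in successive rounds goes back to Kim and Roche [14].

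The results have three limitations. They assume Gaussian inputs and zero threshold, whereas [6] uses binary inputs. At fixed $p$ and $x$, Theorem 1 expresses the optimum as a sparse optimization problem, which we have bounded but not evaluated. Finally, the scales in Theorem 3 involve $\ln\ln(1/p)$, so Theorem 2 is the more relevant statement at cortical levels of sparsity.

## APPENDIX

We first reduce the remaining capacity to a geometric property of $C_\omega$. We then prove a Gaussian comparison valid for all wirings and apply it to a projection problem and to its dual. The cases of the main text are treated last.

### Mathematical preliminaries

Throughout, $g\in\mathbb R^k$ and $\zeta\in\mathbb R^n$ are standard Gaussian vectors independent of $X$. Unless stated otherwise, $\mathbb E$ does not average over $X$. A random vector is *centered* if its mean is zero, and "with high probability" refers to $N\to\infty$.

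Let $\mathcal A$ be the family of $e^{O(N)}$ matrices obtained from $X$ by selecting $k$ columns and changing the signs of rows and columns. Each fixed member is standard Gaussian. With high probability, $\|X\|_{\rm op}\le2(\sqrt n+\sqrt N)$, and we work on this event. Error terms may depend on $p$, $\gamma$, $\rho$, and fixed tolerances, but are uniform over $\mathcal A$.

In the gap case, put $P=I-\rho\mathbf 1\mathbf 1^T/k$. Then $K=\{J:PJ\ge0\}$, $b=\sqrt kPJ$, and $\|P\|_{\rm op}\le1$.

**Concentration.** A $D$-Lipschitz function of a standard Gaussian vector has variance at most $D^2$. It deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2D^2}$. Consequently, a centered $D$-Lipschitz map $u$ satisfies

$$
\mathbb E\,uu^T\preceq D^2I,\qquad \mathbb E\Big(\|u\|-\sqrt{\mathbb E\|u\|^2}\Big)^2\le2D^2. \tag{A1}
$$

**Gordon's inequality [12].** Let $U\subset\mathbb R^k$ and $W\subset\mathbb R^n$ be compact subsets of spheres about the origin, of radii $r_U$ and $r_W$. Let $G$ be standard Gaussian, and let $Y(u,e)=\langle e,Gu\rangle+\langle z,u\rangle+\langle e,t\rangle$. Then

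$$
\mathbb E\max_U\min_WY\ \le\ \mathbb E\max_U\langle r_Wg+z,u\rangle+\mathbb E\min_W\langle e,r_U\zeta+t\rangle\ \le\ \mathbb E\min_W\max_UY. \tag{A2}
$$

**Cones.** Let $\Pi_C$ be the projection onto a closed convex cone $C$, and let $C^*=\{y:\langle y,v\rangle\ge0\text{ for all }v\in C\}$. The projection is 1-Lipschitz, and

$$
\|\Pi_Cg\|^2=\langle g,\Pi_Cg\rangle=\max_{v\in C}\big[2\langle g,v\rangle-\|v\|^2\big]=\min_{y\in C^*}\|g+y\|^2. \tag{A3}
$$

The minimizer satisfies $\|y\|\le\|g\|$. The *statistical dimension* is $\delta(C)=\mathbb E\|\Pi_Cg\|^2$. It is additive over products, and $\delta(\mathbb R_+^m)=m/2$. We use two results of [15].

- For $C\ne\{0\}$, the width $w(C)=\mathbb E\max\{\langle g,v\rangle:v\in C,\|v\|=1\}$ satisfies $w^2\le\delta\le w^2+1$.
- A uniformly random $k$-dimensional subspace of $\mathbb R^d$ meets a cone $C\subset\mathbb R^d$ nontrivially with probability tending to one if $(k+\delta(C)-d)/\sqrt d\to+\infty$. The probability tends to zero if this ratio tends to $-\infty$.

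**The function $V$.** Denote the minimizer in Eq. (3) by $u_t$. It is zero for $t=0$. For $t=\psi(s)>0$, it is $u_t=(s+Z)_+-t$, because this function is centered and minimizes $(u-Z-s+t)^2$ pointwise over $u\ge-t$. With $f_t=(s+Z)_-$, we have $\mathbb Ef_t=t-s=\psi(-s)$ and

$$
u_t-Z=f_t-\mathbb Ef_t,\qquad V(t)=\operatorname{Var}f_t=-\mathbb E[f_t\,(Z+t)]. \tag{A4}
$$

By its definition, $V$ is convex and nonincreasing. By Eq. (A4), it is continuous on $[0,\infty)$, with $V(0)=1$ and $V(t)=e^{-(1/2+o(1))t^2}$ as $t\to\infty$. Differentiation gives $V'(t)=-2\psi(-s)$. Hence, for any $\lambda>0$,

$$
\min_{t\ge0}\big[V(t)+t^2/\lambda^2\big]=\Phi(-s),\qquad\text{where }\psi(s)=\lambda^2\psi(-s). \tag{A5}
$$

The decay of $V$, together with $\Lambda\sim2L$, gives $c(p)\sim2\ln L/L$.

**The function $\chi$.** By its definition, $\chi$ is nondecreasing, concave, symmetric in the coordinates, and at most one. On constant vectors it does not depend on $k$, as one sees by averaging the $u_j$. The second formula in Eq. (4) follows because $u_t$ maximizes $2\mathbb E[uZ]-\mathbb Eu^2$ and has $\mathbb E[u_tZ]=\Phi(s)$. Moreover,

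$$
\chi(b)\le\chi(\bar b),\qquad\chi(b+b')\le\chi(b)+\chi(b'),\qquad\chi(\eta)\to0\ \text{ as }\eta\to0. \tag{A6}
$$

The first claim follows from concavity and symmetry. For the second, split each $u_j$ in the proportion $b_j:b_j'$. For the third, an admissible $u$ has $\mathbb E|u|\le2\eta$, so $\mathbb E[uZ]\le2\eta y+(\mathbb E[Z^2;|Z|>y])^{1/2}$ for every $y>0$. In particular, $\chi$ is continuous on constants.

### Reduction to the statistical dimension

**Lemma 1.** *For every $X$ and $\omega$, $M(\omega)=2\delta(C_\omega)+O(\sqrt k)$.*

*Proof.* This argument is standard. Assume $C=C_\omega\ne\{0\}$, and let $U$ and $W$ be the unit vectors in $C$ and $\mathbb R_+^m$. Success implies $\max_U\min_W\langle e,Bu\rangle\ge0$. Failure implies that $BC$ misses the open positive orthant, so separation gives $\min_W\max_U\langle e,Bu\rangle\le0$.

By Eq. (A2), the mean of the first quantity is at most $w(C)-w(\mathbb R_+^m)=\sqrt{\delta(C)}-\sqrt{m/2}+O(1)$. The mean of the second is at least this number. Both are 1-Lipschitz in $B$, so concentration gives $\sqrt{M/2}=\sqrt{\delta(C)}+O(1)$. ∎

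### A comparison that holds for all wirings

For parameters $J\in K$, $\varphi\in\mathbb R^n_+$, $\beta\ge0$, $z\in\mathbb R^k$, and $t\in\mathbb R^n$, define

$$
\begin{aligned}
U&=\{u:\ \sqrt kJ+u\in K,\ \|u\|\le\sqrt k\},\qquad W=\{e:\ \varphi+e\ge0,\ \|e\|\le\beta\sqrt k\},\\
H(u,e)&=\langle g+z,u\rangle+\langle e,Au/\sqrt k+t\rangle,\\
\Gamma&=\mathbb E\max_U\big\langle\sqrt{1+\beta^2}\,g+z,u\big\rangle+\mathbb E\min_W\langle e,\zeta+t\rangle.
\end{aligned} \tag{A7}
$$

**Lemma 2.** *Fix $D\ge1$. With high probability, the following hold for all $A\in\mathcal A$ and all parameters with $\|J\|,\beta\le D$ and $\|z\|,\|t\|\le D\sqrt k$.*

*(i) If $u(g)$ is centered and $D$-Lipschitz, with $\sqrt kJ+u\in K$ and $\mathbb E\|u\|^2=k$, then $\mathbb E\min_WH(u(g),e)\le\Gamma+O(k^{3/4})$.*

*(ii) If $e(g)$ is centered and $D$-Lipschitz, with $\varphi+e\ge0$ and $\mathbb E\|e\|^2=\beta^2k$, then $\mathbb E\max_UH(u,e(g))\ge\Gamma-O(k^{3/4})$.*

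*Proof.* We prove (i) in three steps.

*Discretization.* Capping the entries of $\varphi$ at $D\sqrt k$ does not change $W$. The parameter set then has an $N^{-2}$-net of size $e^{O(N\ln N)}$. Passing to the nearest net point moves $U$ and $W$ by $O(N^{-3/2})$ in Hausdorff distance. Indeed, one projects onto the shifted cone, which contains the origin, and shrinks radially if necessary. Both sides of (i) therefore change by $O(1)$.

For a fixed net point, let $\mathcal U$ be the class of centered $D$-Lipschitz maps $u$ for which some $U$-valued map $u'$ satisfies

$$
\mathbb E\|u-u'\|^2+\mathbb E\big(\sqrt k-\|u'\|\big)^2\le3D^2. \tag{A8}
$$

By radial shrinking and Eq. (A1), every map in (i) belongs to the class of its nearest net point. Put $F(A)=\sup_{u\in\mathcal U}\mathbb E\min_WH(u(g),e)$.

*Concentration.* The class $\mathcal U$ does not depend on $A$. By Eq. (A1),

$$
|F(A)-F(A')|\le\beta\sup_{\mathcal U}\mathbb E\|(A-A')u\|\le D^2\|A-A'\|_{\rm F}.
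$$

Thus, $F$ exceeds its mean by $k^{3/4}$ with probability at most $2\exp(-k^{3/2}/2D^4)$. This allows a union bound over $\mathcal A$ and the net.

*The mean.* Let $A$ be standard Gaussian. Replacing $u$ by $u'$ changes $\mathbb E\min_WH$ by $O(\sqrt k+\|A\|_{\rm op})$. Lift $U$ and $W$ to spheres by appending the coordinates $u_\circ=(k-\|u\|^2)^{1/2}$ and $e_\circ=(\beta^2k-\|e\|^2)^{1/2}$. Append to $A$ an independent Gaussian row $\xi'\in\mathbb R^k$ and then a column $\xi\in\mathbb R^{n+1}$.

At $u'$, this changes the bilinear term of $H$ by at most $\beta|\langle\xi',u'\rangle|+\beta u'_\circ\|\xi\|$, uniformly in $e$. The map $u'$ does not depend on $\xi$ or $\xi'$, and Eq. (A8) gives $\mathbb Eu'_\circ=O(k^{1/4})$. The change therefore has mean $O(k^{3/4})$.

Up to these errors, $F(A)$ is at most the average over $g,\xi,\xi'$ of the lifted max–min. Apply Eq. (A2) conditionally on $g$. The vector $g$ and the auxiliary Gaussian vector combine to have variance $1+\beta^2$ per coordinate, and the appended coordinates contribute $O(\sqrt k)$. Hence the mean of $F$ is at most $\Gamma+O(k^{3/4})$.

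For (ii), exchange the roles of $U$ and $W$, and take $F(A)=\inf_e\mathbb E\max_UH(u,e(g))$. Its Lipschitz bound is $\mathbb E\|(A-A')^Te\|\le D\|A-A'\|_{\rm F}$. The lifting error is bounded in the same way, and the second inequality of Eq. (A2) applies. ∎

The next lemma evaluates the first term of $\Gamma$.

**Lemma 3.** *For fixed $D$, uniformly in $J\in K$,*

$$
\chi(b)-o(1)\le\frac1k\min_{\|z\|\le D\sqrt k}\mathbb E\max_U\langle g+z,u\rangle\le\chi(b)+\chi(1/D)+o(1). \tag{A9}
$$

*Proof.* In the free case, the middle expression is $\mathbb E\|g\|/\sqrt k\to1$. Consider the gap case.

*Upper bound.* The $U$-valued maps form a convex, weakly compact subset of $L^2$. By the minimax theorem, the minimum equals

$$
\max_{u(\cdot)}\big[\mathbb E\langle g,u\rangle-D\sqrt k\,\|\mathbb Eu\|\big].
$$

This value is nonnegative and $\mathbb E\langle g,u\rangle\le k$, so a maximizer has $\|\mathbb Eu\|\le\sqrt k/D$. The functions $\mathbb E[(Pu)_j\mid g_j]-\mathbb E(Pu)_j$ are admissible in Eq. (3) for the vector $b+|P\,\mathbb Eu|$. Their total correlation with the $g_j$ is $\mathbb E\langle g,Pu\rangle\ge\mathbb E\langle g,u\rangle-\sqrt k$. The coordinates of $|P\,\mathbb Eu|$ average to at most $1/D$, so Eq. (A6) gives the bound.

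*Lower bound.* Take the maximizers $u_j(g_j)$ of Eq. (3). Replace $u_j$ by zero if $\mathbb Eu_j^2>k^{1/8}$, and also on the event $|u_j|>k^{1/4}$. The resulting vector $u'$ has independent coordinates and satisfies

$$
u'\ge-b,\qquad|\mathbb Eu'_j|\le k^{-1/8},\qquad\mathbb E\|u'\|^2\le k,\qquad\operatorname{Var}\|u'\|^2\le k^{3/2}.
$$

The expected number of altered coordinates is $O(k^{7/8})$. Hölder's inequality therefore gives $\mathbb E\langle g,u'\rangle=k\chi(b)+o(k)$, and $\langle z,\mathbb Eu'\rangle=o(k)$.

The vector $P^{-1}u'=u'+\frac{\rho}{1-\rho}\bar u'\mathbf 1$ lies in $K-\sqrt kJ$. Shrink it radially into $U$. By the displayed bounds, the result differs from $u'$ by $o(\sqrt k)$ in $L^2$, which proves the claim. ∎

### Proof of Theorem 1

By Lemma 1, it suffices to compare $\delta=\delta(C)$ with $k\sup Q_+$, where $C=\{J\in K:AJ\ge0\}$ and $A\in\mathcal A$. Fix $\varepsilon\in(0,1)$ and write $\mathcal V=\frac1k\sum_\mu V(t_\mu)$.

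**Upper bound.** We may assume $\delta\ge\varepsilon k$. Let $v=\Pi_Cg$ and $\sigma^2=\mathbb E\|v-\mathbb Ev\|^2/k$. Since $\delta=\mathbb E\langle g,v-\mathbb Ev\rangle\le k\sigma$, we have $\varepsilon\le\sigma\le1$. Write

$$
v=\sigma(\sqrt kJ+u),\qquad J=\frac{\mathbb Ev}{\sigma\sqrt k}\in C,\qquad a=\frac1k\mathbb E\langle g,u\rangle.
$$

The map $u$ is centered and $1/\varepsilon$-Lipschitz, with $\mathbb E\|u\|^2=k$. Eq. (A3) gives $\delta=k\sigma a=k\sigma^2(1+\|J\|^2)$. Hence

$$
\frac\delta k=\frac{a^2}{1+\|J\|^2},\qquad\varepsilon\le a\le1,\qquad\|J\|^2\le1/\varepsilon. \tag{A10}
$$

In this part, take $t=AJ+\mathbf 1/N$, which is strictly positive. The shift changes $\mathcal V$ by $o(1)$. Put $f_\mu=f_{t_\mu}(\zeta_\mu)$, $\varphi=\mathbb Ef/a$, and $\beta^2=\mathcal V/a^2$.

Since $Au/\sqrt k+t\ge0$, every $e\in W$ satisfies $\langle e,Au/\sqrt k+t\rangle\ge-\langle\varphi,Au/\sqrt k+t\rangle$. Therefore, for any $z$,

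$$
\mathbb E\min_WH(u(g),e)\ge ka-\langle\varphi,t\rangle. \tag{A11}
$$

The map $e=f/a-\varphi$ is centered and $1/a$-Lipschitz in $\zeta$, with $\mathbb E\|e\|^2=\beta^2k$. Shrinking it into $W$ changes it by $O(1)$ in $L^2$. By Eq. (A4),

$$
\mathbb E\min_W\langle e,\zeta+t\rangle\le-k\mathcal V/a-\langle\varphi,t\rangle+O(\sqrt k). \tag{A12}
$$

Choose $z$ to be $\sqrt{1+\beta^2}$ times the minimizer in Lemma 3, applied with $\chi(1/D)\le\varepsilon$. All parameters obey the bounds of Lemma 2 for a larger constant. Part (i) of that lemma, with Eqs. (A11, A12), yields

$$
a+\mathcal V/a\le\sqrt{1+\mathcal V/a^2}\,\big(\chi(b)+\varepsilon\big)+o(1).
$$

Thus, $a^2+\mathcal V\le\chi(b)^2+3\varepsilon+o(1)$. By Eq. (A10), $\delta/k\le Q(J)+3\varepsilon+o(1)$.

**Bounded multipliers.** For the lower bound, suppose that some $J\in C$ has $Q(J)\ge\varepsilon$, and let $t=AJ$. Then $\|J\|^2\le1/\varepsilon$ and $\chi(b)^2-\mathcal V\ge\varepsilon$. We first show that, with high probability, all such $A$ satisfy

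$$
\|f\|\le D_0\,\|A^Tf/\sqrt k+y\|\qquad\text{for all }f\ge0,\ y\in K^*, \tag{A13}
$$

where $D_0$ is a constant.

Write $y=\nu-\rho\bar\nu\mathbf 1$ with $\nu\ge0$. In the free case, $y=0$ and all terms containing $\nu$ are omitted. Let $q=A^Tf/\sqrt k+y$, $T=\{\mu:t_\mu\le\eta\}$, and $R=\{j:b_j>\eta\}$.

Eq. (A6) gives $\chi(b)\le\sqrt{|R|/k}+\chi(\eta)$, while $\mathcal V\ge V(\eta)|T|/k$. For a small constant $\eta$, it follows that $|R|-|T|\ge3\varepsilon k/4$. Also,

$$
\eta\big(\|f_{T^c}\|_1+\|\nu_R\|_1\big)\le\langle f,t\rangle+\langle\nu,b\rangle=\sqrt k\,\langle q,J\rangle\le\sqrt{k/\varepsilon}\,\|q\|.
$$

Add to $T$ the indices of the $\lfloor\varepsilon k/8\rfloor$ largest entries of $f_{T^c}$, or all of them if there are fewer. Remove from $R$ the indices of the $\lfloor\varepsilon k/8\rfloor$ largest entries of $\nu_R$. Deleting the $j$ largest entries of a nonnegative vector leaves Euclidean norm at most $j^{-1/2}$ times its $\ell_1$ norm. Hence the new sets satisfy

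$$
|R|-|T|\ge\varepsilon k/2,\qquad\|f_{T^c}\|+\|\nu_R\|=O(\|q\|).
$$

Restricting $q$ to $R$ shows that $A_{TR}^Tf_T/\sqrt k$ is within $O(\|q\|)$ of a constant vector.

For each fixed member of $\mathcal A$ and fixed $T,R$, projecting out the constant vector turns $A_{TR}^T$ into an $(|R|-1)\times|T|$ standard Gaussian matrix. Suppose its least singular value is below $\lambda\sqrt k$, with $\lambda<1$. Then some point of a $\lambda$-net of the unit sphere has an image of norm $O(\lambda\sqrt k)$. This has probability at most

$$
(3/\lambda)^{|T|}\,\big(O(\lambda)\big)^{|R|-1}\le e^{O(N)}\lambda^{\varepsilon k/2-1}.
$$

For a small constant $\lambda$, a union bound covers all $e^{O(N)}$ choices. Hence $\|f_T\|=O(\|q\|)$, which proves Eq. (A13).

**Lower bound.** By Farkas' lemma, $C^*=K^*+A^T\mathbb R^n_+$. By Eqs. (A3, A13),

$$
\|\Pi_Cg\|^2=\min_{f\ge0}\|\Pi_K(g+A^Tf/\sqrt k)\|^2,
$$

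and the minimum is attained with $\|f\|\le D_0\|g\|$. Add the penalty $(\varepsilon/D_0^2)\|f\|^2$, and let $f(g)$ be the penalized minimizer. Then

$$
\delta+\varepsilon k\ge\mathbb E\big\|\Pi_K\big(g+A^Tf(g)/\sqrt k\big)\big\|^2. \tag{A14}
$$

The penalized objective is strongly convex in $f$, and its gradient is $O(1)$-Lipschitz in $g$. Therefore, $f(g)$ is $O(1)$-Lipschitz, with $f(0)=0$. Put

$$
\varphi=\mathbb Ef,\qquad e=f-\varphi,\qquad\beta^2=\frac{\mathbb E\|e\|^2}{k},\qquad\sigma=\frac{\sqrt{\chi(b)^2-\mathcal V}}{1+\|J\|^2},\qquad z=\frac{A^T\varphi}{\sqrt k}-\sigma\sqrt kJ.
$$

These parameters obey the bounds of Lemma 2. For any $u\in U$, insert $v=\sigma(\sqrt kJ+u)\in K$ into Eq. (A3) to obtain

$$
\|\Pi_K(g+A^Tf/\sqrt k)\|^2\ge2\sigma\big[\sqrt k\langle g,J\rangle+\langle\varphi,t\rangle+H(u,e)\big]-\sigma^2k(1+\|J\|^2).
$$

Maximize over $u$, average over $g$, and apply Lemma 2(ii). With Eq. (A14), this gives

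$$
\delta+\varepsilon k\ge2\sigma\big[\langle\varphi,t\rangle+\Gamma\big]-\sigma^2k(1+\|J\|^2)-o(k). \tag{A15}
$$

To bound the bracket, let $d_\mu=u_{t_\mu}(\zeta_\mu)-\zeta_\mu$. This vector is centered, with $\mathbb E\|d\|^2=k\mathcal V$ and $\zeta+t+d\ge0$. Every $e'\in W$ therefore satisfies

$$
\langle\varphi+e',\zeta+t\rangle\ge-\langle\varphi,d\rangle-\beta\sqrt k\,\|d\|.
$$

Combining the average of this inequality with Lemma 3, we find

$$
\frac{\langle\varphi,t\rangle+\Gamma}{k}\ge\sqrt{1+\beta^2}\,\chi(b)-\beta\sqrt{\mathcal V}-o(1)\ge\sqrt{\chi(b)^2-\mathcal V}-o(1).
$$

The last step is the Cauchy–Schwarz inequality. Eq. (A15) now gives $\delta/k\ge Q(J)-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

### Solution in the cases considered in the main text

**Upper bound for all pruning rules (Theorem 2).** The normalized Hebbian sums $h=X^T\mathbf 1/\sqrt n$ are independent standard normals. The $k$ largest values of $h_j^2$ sum to $(\Lambda+o(1))k$ in probability. Thus, for every wiring and every $J\in C_\omega$ of norm $r$,

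$$
\bar t\le r\sqrt{(\Lambda+o(1))/\gamma}.
$$

In the gap case, we also have $\bar b\le(1-\rho)r$. Theorem 1, Jensen's inequality for $V$, and Eq. (A6) give

$$
\frac{M^*}{2k}\le\sup_{r\ge0}\frac{\big[\chi((1-\rho)r)^2-\gamma V(r\sqrt{\Lambda/\gamma})\big]_+}{1+r^2}+o(1), \tag{A16}
$$

with $\chi$ replaced by one in the free case. Put $\alpha=\gamma V(r\sqrt{\Lambda/\gamma})$. Eq. (7) implies $\alpha+r^2\ge x$, and hence

$$
\frac{1-\alpha}{1+r^2}\le\frac1{1+\alpha+r^2}\le\frac1{1+x}.
$$

This proves the second part of Eq. (8).

**Hebbian pruning (Theorem 2).** The selection depends only on the components of the columns along $\mathbf 1$. In the free case, multiplying $A$ on the right by an independent uniform rotation does not change $M$. After this rotation, $A$ has the law of

$$
\big(I+(\lambda-1)\mathbf 1\mathbf 1^T/n\big)G.
$$

Here $G$ is standard Gaussian, and $\lambda$ is the norm of the retained part of $h$ divided by $\|G^T\mathbf 1\|/\sqrt n$. Thus, $\lambda\to\sqrt\Lambda$ in probability.

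The condition $AJ\ge0$ becomes $GJ\in\mathcal C_\lambda$, where

$$
\mathcal C_\lambda=\{y\in\mathbb R^n:\ y+(\lambda-1)\bar y\mathbf 1\ge0\}.
$$

These cones increase with $\lambda>0$, because $\bar y\ge0$ on each of them. It is therefore enough to treat deterministic $\lambda$ on either side of $\sqrt\Lambda$. We claim that

$$
1-\frac{\delta(\mathcal C_\lambda)}n=\frac1n\mathbb E\operatorname{dist}^2(\zeta,\mathcal C_\lambda)\to\min_{t\ge0}\big[V(t)+t^2/\lambda^2\big]. \tag{A17}
$$

Relate $y$ and $u$ by $y+(\lambda-1)\bar y\mathbf 1=t\mathbf 1+u$. If $u$ is centered and $O(1)$-Lipschitz in $\zeta$, then $y$ differs from $(t/\lambda)\mathbf 1+u$ by $O(1)$ in $L^2$. Taking $u_\mu=u_t(\zeta_\mu)$ proves the upper bound in Eq. (A17).

For the lower bound, take $y=\Pi_{\mathcal C_\lambda}\zeta$ and $t=\lambda\mathbb E\bar y\in[0,\lambda]$. By permutation symmetry, $u$ is centered, and $u\ge-t$. Conditioning on $\zeta_\mu$ gives $\mathbb E(u_\mu-\zeta_\mu)^2\ge V(t)$, which proves the claim.

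If $n+m<k$, learning succeeds trivially. Otherwise, it succeeds exactly when the range of the stacked Gaussian matrix $\binom GB$ meets $\mathcal C_\lambda\times\mathbb R^m_+$ nontrivially. This range is a uniformly random $k$-dimensional subspace. By [15], the transition occurs at

$$
m/2=k-n+\delta(\mathcal C_\lambda)+o(k).
$$

At $\lambda=\sqrt\Lambda$, Eq. (A17) makes the right side $k(1-x)+o(k)$. Markov's inequality transfers this transition to the success probability conditional on $X$. This completes Theorem 2. ∎

**Sparse limit, upper bound (Theorem 3).** As $p\to0$, we have $\Lambda\sim2L$ and $\gamma\sim xL/\ln L$. The numerator of Eq. (A16) can be positive only if $\gamma V(r\sqrt{\Lambda/\gamma})<1$. This forces $r^2\Lambda/\gamma\ge(2-o(1))\ln\gamma$, that is, $r^2\ge x-o(1)$. Continuity of $\chi$ gives the upper bound $\Psi(x)$.

**Sparse limit, the pruning rule (Theorem 3).** Fix $r>\sqrt x$ and numbers $1<a<a'<r^2/x$. We take $\eta>0$ small, then $p$ small, then $N$ large. By symmetry, we may assume that all prescribed signs are positive.

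Divide the inputs into three pools of size about $N/3$, and put $\theta=(1-\eta)\sqrt{2L}$. For small $p$, $\Pr(Z\ge\theta)\ge4p$. Hence, given a unit vector independent of a pool, that pool contains with high probability at least $k$ columns whose projection on the vector is at least $\theta$.

*Round 1.* From the first pool, keep the first $k_1=\lfloor(1-2\eta)k\rfloor$ columns with $h_j\ge\theta$. Write their sum as $\sqrt k(\kappa\mathbf 1+\xi)$, with $\xi\perp\mathbf 1$. Then $\kappa\ge k_1\theta/\sqrt{nk}$, so for small $\eta$ and $p$,

$$
r\kappa\ge\sqrt{2a'\ln L}. \tag{A18}
$$

The selection does not affect the components orthogonal to $\mathbf 1$. Thus, $\|\xi\|\le\sqrt n$ with high probability.

*Round 2.* From the second pool, keep columns whose projection on $-\xi/\|\xi\|$ is at least $\theta$. Stop when these projections first sum to at least $\sqrt k\|\xi\|$. This takes $k_2\le\sqrt{kn}/\theta+1\le\eta k$ columns, because $\gamma/L\to0$.

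With high probability, the overshoot is at most $\ln N$. The components orthogonal to $\xi$ are again unaffected. Give weight $r/\sqrt k$ to each column kept so far. The resulting margins are

$$
t^0=r\kappa\mathbf 1+r\sqrt{k_2/k}\,\zeta'+\xi'', \tag{A19}
$$

where $\zeta'$ is standard Gaussian and $\|\xi''\|=O(\ln N)$ with high probability.

*Reserve.* Complete the wiring with the first $k_3=k-k_1-k_2\in[\eta k,3\eta k]$ columns of the third pool. They form an independent Gaussian matrix $G$. The whole selection uses $O(nN)$ operations.

It remains to show that the reserve can raise every margin to $\tau=\sqrt{2a\ln L}$. Let $W'$ be the nonnegative unit vectors in $\mathbb R^n$, and let

$$
U'=\big\{J'\in\mathbb R^{k_3}:\ J'_j\ge r/\sqrt k,\ \|J'\|=3r\sqrt{k_3/k}\big\}.
$$

Given a standard Gaussian vector $g'\in\mathbb R^{k_3}$, put weight $r/\sqrt k$ on the lower half of its coordinates and weight $(\sqrt{17}+o(1))r/\sqrt k$ on the upper half. Since $(\sqrt{17}-1)/\sqrt{2\pi}>1$, this shows that $\mathbb E\max_{U'}\langle g',J'\rangle\ge r\eta\sqrt k$. Averaging over $G$, Eq. (A2) gives

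$$
\mathbb E\min_{W'}\max_{U'}\langle e,\,GJ'+t^0-\tau\mathbf 1\rangle\ge r\eta\sqrt k-\mathbb E\big\|\big(t^0-\tau\mathbf 1+3r\sqrt{k_3/k}\,\zeta\big)_-\big\|. \tag{A20}
$$

Apart from $\xi''$, the last vector has Gaussian coordinates when both $\zeta$ and $\zeta'$ are random. Their mean is at least $(\sqrt{2a'}-\sqrt{2a})\sqrt{\ln L}$, and their variance is at most $28r^2\eta$. For small $\eta$, each negative part has second moment at most $L^{-3}$. By concentration in $\zeta'$, the subtracted term is at most $\sqrt nL^{-3/2}+O(\ln N)\le r\eta\sqrt k/2$ with high probability.

The min–max in Eq. (A20) is $O(1)$-Lipschitz in $G$, so it is positive with high probability. By separation, some $J'$ in the convex hull of $U'$ satisfies $t^0+GJ'\ge\tau\mathbf 1$.

The full weight vector $J$ has all entries at least $r/\sqrt k$ and satisfies $\|J\|^2\le r^2(1+27\eta)$. In the gap case, $\sqrt k\bar J\le\|J\|$ gives $b_j\ge r(1-\rho-14\eta)>0$. Thus, $J\in C_\omega$. Theorem 1 yields

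$$
\frac{M}{2k}\ge\frac{\big[\chi\big(r(1-\rho-14\eta)\big)^2-\gamma V(\tau)\big]_+}{1+r^2(1+27\eta)}-o(1),
$$

with $\chi$ replaced by one in the free case. As $p\to0$, $\gamma V(\tau)=L^{1-a+o(1)}\to0$. Choosing $r$ near the optimum of Eq. (9), which is $\sqrt x$ in the free case, and taking $\eta$ small proves Theorem 3. ∎

**The plateau (Corollary).** Let $\mathcal K=\{Y\in L^2:Y\ge\rho\,\mathbb EY\}$. With $s$ as in the Corollary, put

$$
Y_*=(s+Z)_++\frac{\rho}{1-\rho}\psi(s),\qquad\nu=(s+Z)_-.
$$

Then $Y_*-\rho\mathbb EY_*=(s+Z)_+$, and the equation for $s$ gives $Y_*-Z=\nu-\rho\mathbb E\nu$. Hence $Y_*\in\mathcal K$, $Y_*-Z\in\mathcal K^*$, and these two functions are orthogonal. So $Y_*$ is the projection of $Z$ onto $\mathcal K$, with

$$
\mathbb EY_*^2=\mathbb E[Y_*Z]=\Phi(s),\qquad(\mathbb EY_*)^2=\psi(s)\psi(-s).
$$

If $u$ is admissible for $\chi((1-\rho)r)$, then $r+u\in\mathcal K$ and $\mathbb E(r+u)^2\le1+r^2$. The ratio in Eq. (9) is therefore at most $\Phi(s)$. Equality holds when $r+u=Y_*/\sqrt{\operatorname{Var}Y_*}$, that is, at $r^2=x_c$.

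The square root of this ratio is a positive concave function divided by a strictly convex one. It is thus strictly decreasing beyond its maximum. Clipping $Z$ symmetrically shows that $\chi(b)\to1$ as $b\to\infty$, which gives $(1+x)\Psi(x)\to1$.

Finally, with no early associations, $C_\omega=K$ is the cone $\mathcal C_{1-\rho}$ in dimension $k$. Lemma 1 and Eqs. (A5, A17) give $M/2k\to1-\Phi(-s)=\Phi(s)$. ∎
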